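# What Self-Trained Memory Banks Converge To: An Equal-Area Law, Neyman–Pearson Optimality, and Two Sharp Poisoning Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

A nearest-neighbour memory bank labels an unlabelled stream, stores its decisions, and consults them to label the next point. The existing theory of this loop postulates a one-dimensional mean field and obtains safety by cutting the loop. We analyse the stochastic process itself, for arbitrary densities on $\mathbb R^d$. Under any monotone local voting rule with a little admission noise, the bank forgets its initial state. At each location it selects the mean-field equilibrium that maximizes an explicit potential. As a consequence, an ungated out-of-distribution (OOD) dictionary converges to the Neyman–Pearson optimal detector, without labels and even from a fully poisoned start. Its failures are governed by one design parameter $R_0$, with two thresholds that depend on neither the data nor the dimension. Above $R_0=2$ it poisons itself on a clean stream. Above $R_0=1$, in the small-noise limit, bursts of outliers at an arbitrarily small rate poison it. Below one, no adversary raises the false-positive rate beyond a constant multiple of the contamination rate. The same law shows that nearest-neighbour self-training is Bayes consistent at every fixed ratio of self-labelled to labelled data.

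## 1 Introduction

Test-time OOD detectors such as AdaODD (Zhang et al., 2023), AdaNeg (Zhang and Zhang, 2024) and OODD (Yang et al., 2025) store the stream points they judge to be in-distribution (ID) or OOD, and score later points against the stored ones. Sometimes this helps and sometimes the detector collapses.

Balachandran (2026) models the collapse by an urn whose only state is the impurity of the bank. The urn's kernel is fitted to data, and saturating kernels produce hysteresis. The remedy proposed there forbids the admission rule to read the bank, which gives safety but no gain in detection. The basic question remains open: what does the real loop converge to? We answer it for local voting rules, keeping the position of every stored point in the analysis.

**Geometry overrules confirmation bias.** A scalar mean field predicts that a bank which has wrongly flagged a region will keep flagging it, because the stored mistakes outvote the evidence. But a point on the boundary of that region has only half of its neighbours inside. The boundary therefore moves according to what the rule does at a half-and-half vote, and the bank's past decisions drop out of that comparison. For a general rule, the comparison becomes an equal-area condition on the admission kernel (Theorem 2).

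**The closed loop computes the likelihood-ratio test.** Let $p$ be the ID density and $f$ the stream density. The region flagged by a nearest-neighbour contrast dictionary converges to $\{R_0f>2p\}$, where $R_0$ is a ratio of the algorithm's parameters (Theorem 4). No detector has higher power at the same false-positive rate (FPR). The result needs no smoothness, no separation and no accuracy of the initial detector.

**Bursts halve the threshold.** The self-correction is slow, and outliers arriving in localized bursts can outrun it (Theorem 9). Table 1 gives the resulting phase diagram. In its first row the loop is both asymptotically optimal and safe against adversaries, so it need not be cut.

| Reproduction number | Clean stream | I.i.d. contamination | Worst-case contamination |
|---|---|---|---|
| $R_0<1/(1-\varepsilon)$ | $0$ | $O(\pi)$, optimal power | $O(\pi)$ |
| $1/(1-\varepsilon)<R_0<2$ | $0$ | $O(\pi)$, optimal power | arbitrarily near $1$ |
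| $R_0>2$ | $1$ | $1$ | arbitrarily near $1$ |

*Table 1: Limiting FPR of the contrast dictionary, for admission noise $\varepsilon\in(0,1/2)$ and a small contamination rate $\pi>0$.*

**Contributions.**

1. **An equal-area law** (Section 4) for the long-run state of monotone local voting rules, valid from every initial state.
2. **Exact limits for three banks** (Section 4.3): Neyman–Pearson optimality and the threshold $R_0=2$ for OOD dictionaries, absorption of outliers by ID banks, and Bayes consistency of self-training.
3. **A finite-sample theorem** (Section 5). A base detector that is right on one small ball is extended through the surrounding region in polynomial time, with or without noise.
4. **The exact threshold for bursts and adversaries** (Section 6).

**What is not claimed.** It is known that the likelihood-ratio test can be learned from clean and mixed samples by methods without feedback. Our claim concerns what the feedback loop does. The paper is theoretical and reports no experiments.

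## 2 Related work

**Adaptive OOD detection and poisoning.** The closest work is Balachandran (2026), which lists the reduction to a one-dimensional state as its first limitation. We remove that reduction. The reproduction number there is a fitted slope, whereas ours is set by the user. Kloft and Laskov (2012) find a critical traffic ratio for poisoning an online centroid detector. Park et al. (2026) argue that confidence-based admission biases memory banks, and avoid selection altogether. We know of no earlier theorem identifying the limit of a self-trained nearest-neighbour dictionary.

**Learning from unlabelled mixtures.** Blanchard et al. (2010) show that testing the ID law against the mixture is equivalent to testing it against the outliers. Marandon et al. (2024) add false discovery rate control. Neither method trains on its own decisions.

**Self-training.** Confirmation bias is a recognized danger of pseudo-labels (Arazo et al., 2020). Positive results assume a mixture model (Oymak and Gulcu, 2020; Frei et al., 2022) or expanding, separated classes (Wei et al., 2021), together with an informative initial classifier. Bertrand et al. (2024) prove stability of generative retraining when the share of real data is large enough. Corollary 6 requires none of these conditions and is closer in spirit to the consistency theorem of Stone (1977).

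**Fronts and equilibrium selection.** The principle that a moving interface chooses between stable states is classical, and we take it from several fields:

- reaction–diffusion and convolution equations (Fife and McLeod, 1977; Bates et al., 1997);
- particle systems (Gravner and Griffeath, 1993; Durrett and Neuhauser, 1994; Neuhauser, 1994);
- local interaction games, where the fraction one half also appears (Ellison, 1993; Morris, 2000);
- spatially coupled codes (Kudekar et al., 2011).

Our deterministic lemma is a relative of the potential argument of Yedla et al. (2014), and our probabilistic step is a finite version of the block construction (Durrett, 1995). The new part is a selection theorem for a learning algorithm with a frozen random sample, a sliding memory and merely measurable densities, and the identification of its limit with the optimal statistical decision.

## 3 Setting and the scalar prediction

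**Protocol.** The detector holds a *reserve* of $m$ i.i.d. points from a law $P$ with density $p$ on $\mathbb R^d$. Except in Section 6, the stream $X_1,X_2,\dots$ is i.i.d. from a law $\mu$ with density $f$. The main case is $\mu=(1-\pi)P+\pi Q$, where the outlier law $Q$ has density $p_{\rm out}$. Let $U_1,U_2,\dots$ be i.i.d. uniform on $[0,1]$. The reserve, the stream and the $U_t$ are independent.

Arrival $t$ receives a bit $A_t$ and is *admitted* if $A_t=1$. It is forgotten after $L$ steps. We call the times $(n-1)L+1,\dots,nL$ *lifetime* $n$, and the times $t-L,\dots,t-1$ the *window* of $t$. The initial bits $A_1,\dots,A_L$ are arbitrary. For $t>L$,

$$
V_t(y)=b(y)+\frac1k\sum_{i=t-L}^{t-1}\sigma_{A_i}\mathbf 1\{|X_i-y|\le r(y)\},
\qquad
A_t=\mathbf 1\{U_t\le g(V_t(X_t))\}. \tag{1}
$$

The radius $r(\cdot)$ and the bias $b(\cdot)$ are computed from the reserve. The weights satisfy $\sigma_0\le0\le\sigma_1$ and $\sigma_0<\sigma_1$. The response $g:\mathbb R\to[\varepsilon,1-\varepsilon]$ is nondecreasing, with $0\le\varepsilon<1/2$.

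A rule is *hard* if $g(v)=\varepsilon+(1-2\varepsilon)\mathbf 1\{v\ge0\}$. A hard rule reports the decision region $F_t=\{y:V_t(y)\ge0\}$ and flips the stored bit with probability $\varepsilon$.

**Three hard rules.** Let $r_k(y)$ be the distance from $y$ to its $k$-th nearest reserve point. Let $B(y,r)$ be the closed ball, $\omega$ the volume of the unit ball, and $s=(k/(\omega m))^{1/d}$.

- *Contrast dictionary.* Take $r=r_k$, $b\equiv-\theta<0$ and $(\sigma_0,\sigma_1)=(0,1)$. A point is flagged as OOD when its $\lceil\theta k\rceil$-th nearest dictionary entry is no farther than its $k$-th nearest reserve point.
- *ID bank.* Take $r\equiv\rho s$ and $(\sigma_0,\sigma_1)=(0,1)$, and let $b(y)=k^{-1}\#\{\text{reserve points in }B(y,\rho s)\}-1$. A point is accepted as ID when its $k$-th nearest neighbour in the reserve and bank together lies within $\rho s$.
- *Self-trained classifier.* Reserve points carry labels $Y=\pm1$, with $\eta(x)=\mathbb E[Y\mid X=x]$. Take $r=r_k$ and $(\sigma_0,\sigma_1)=(-1,1)$, and let $kb(y)$ be the sum of the reserve labels in $B(y,r_k(y))$. True labels and pseudo-labels then vote with equal weight.

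**Asymptotics.** We let $m\to\infty$ with
$$k\to\infty,\qquad k/m\to0,\qquad L/m\to\lambda\in(0,\infty).$$
A sequence of times $t=t_m$ is *late* if $k^{-1}\log(t/L)\to\infty$.

**The scalar prediction.** For the contrast dictionary, define
$$R_0=\lambda/\theta .$$
On a clean stream, an entry casts about $\lambda k$ votes before it expires, and $\theta k$ votes buy one admission. Thus $R_0$ is a reproduction number.

If a fraction $a$ of the recent arrivals near $x$ was admitted, the vote at $x$ is about $\theta(aR_0f(x)/p(x)-1)$. Both $a=\varepsilon$ and $a=1-\varepsilon$ are then stable whenever
$$\frac1{1-\varepsilon}<R_0\frac{f(x)}{p(x)}<\frac1\varepsilon .$$
Throughout this range, a scalar model says that the bank keeps whichever verdict it already holds. The actual process does not.

## 4 An equal-area theory of self-training

### 4.1 The local kernel

**Definition 1.** A point $x$ is *regular* if it is a Lebesgue point of $f$ with $f(x)>0$, and there are $\rho_x\in(0,\infty)$ and $b_x\in\mathbb R$ such that, for every $\ell$,
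$$\sup_{|y-x|\le\ell s}\Big(|r(y)/s-\rho_x|+|b(y)-b_x|\Big)\to0\quad\text{in probability.}$$
At a regular point, the *local vote*, *kernel* and *potential* are
$$v_x(a)=b_x+\lambda f(x)\rho_x^d\big(\sigma_0+(\sigma_1-\sigma_0)a\big),$$
$$q_x(a)=g(v_x(a)),\qquad H_x(a)=\int_0^a(q_x(u)-u)\,du .$$

For the three rules above, almost every $x$ with $p(x)f(x)>0$ is regular (Appendix A.1). The kernel is therefore computed from the algorithm.

### 4.2 Selection of the equilibrium

The stable equilibria of the mean field $\dot a=q_x(a)-a$ are local maxima of $H_x$. The bank finds the global one.

**Theorem 2 (Equal-area law).** *Let $\varepsilon>0$ and let $x$ be regular. Let $a_-$ and $a_+$ be the least and greatest maximizers of $H_x$ on $[0,1]$. For every $\zeta>0$ there is $C<\infty$ such that, uniformly over the initial bits,*
$$\sup_{t\ge Le^{Ck}}\Pr\Big(V_t(x)\notin\big[v_x(a_-)-\zeta,\ v_x(a_+)+\zeta\big]\Big)\to0 .$$
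*In particular, if $H_x$ has a unique maximizer $a^*$, then $V_t(x)\to v_x(a^*)$ in probability at late times.*

For an affine kernel $q_x(a)=c_0+c_1a$ with $c_1<1$, this gives $a^*=c_0/(1-c_1)$, as an urn model would. With two stable equilibria $a_1<a_2$, the limit switches from one to the other where $\int_{a_1}^{a_2}(q_x(u)-u)\,du$ changes sign. The switching point does not depend on the history, so there is no hysteresis at late times.

The proof has three steps. An energy argument produces a bounded pattern of admissions that reproduces itself with some slack. The slack lets the pattern reproduce its small translates as well, so it spreads. Finally, chance creates such a pattern far more often than it destroys many separated copies at once.

**Corollary 3 (Halfway principle).** *Consider a hard rule and a regular point with $v_x(1/2)\ne0$. If $\varepsilon>0$, then at late times $V_t(x)$ has the sign of $v_x(1/2)$ with probability tending to one. The same holds for $\varepsilon=0$ if $b_x\,v_x(1/2)>0$.*

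### 4.3 What the three banks learn

**Theorem 4 (Optimality and the spontaneous threshold).** *Run the contrast dictionary with $\varepsilon\in(0,1/2)$ from any initial bits. Put $F^*=\{R_0f>2p\}$ and suppose that $\mu\{R_0f=2p\}=0$. Then at late times*
$$\mathbb E\,\mu(F_t\,\triangle\,F^*)\to0 .$$
*In particular:*

1. *If $\mu=P$, the FPR $P(F_t)$ tends in probability to $0$ when $R_0<2$, and to $1$ when $R_0>2$.*
2. *If $\mu=(1-\pi)P+\pi Q$ with $0<\pi<1$ and $R_0<2$, the FPR and the power tend in probability to $P(F^*)$ and $Q(F^*)$. No detector with FPR at most $P(F^*)$ has power above $Q(F^*)$. Moreover,*
$$P(F^*)\le\frac{R_0\pi}{2-R_0},\qquad (1-\pi)P(F^*)\le\frac{R_0}2\,\mu(F^*).$$

*For $\varepsilon=0$, the one-sided conclusion $\mathbb E\,\mu(F_t\setminus F^*)\to0$ still holds.*

The second inequality says that at most a fraction $R_0/2$ of the flagged traffic is ID. The tie condition excludes only countably many values of $R_0$. Noise is needed only to discover outliers, since a noiseless empty dictionary stays empty. Recovery from poisoning needs none.

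Since $f$ is arbitrary, the theorem also covers a drifted ID law. A stream with no outliers raises no lasting alarm wherever its density ratio to the reserve law is below $2/R_0$.

**Corollary 5 (ID banks absorb frequent outliers).** *Let $\varepsilon\in(0,1/2)$. The region accepted by the ID bank converges, in the sense of Theorem 4, to $\{p+\lambda f/2>\rho^{-d}\}$, provided equality holds only on a $\mu$-null set.*

The two designs therefore behave very differently. The more common a kind of outlier becomes, the more surely a contrast dictionary flags it, and the more surely an ID bank accepts it.

**Corollary 6 (Self-training is consistent at every ratio).** *Let $\mu=P$ have a density and let $\eta$ be arbitrary. For every $\lambda\in(0,\infty)$, every $\varepsilon\in[0,1/2)$ and all initial pseudo-labels, the expected risk of the self-trained classifier at late times converges to the Bayes risk.*

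This includes the plain noiseless algorithm. When $\lambda>1$, its scalar mean field makes the wrong label stable everywhere.

**Remark 7 (Moving thresholds).** The proof uses only one-sided comparisons (Proposition 12). Suppose the dictionary's threshold varies arbitrarily within $[\theta_-,\theta_+]$, even adaptively. Its vote then lies between the votes for the two endpoints. For $\varepsilon>0$, the flagged region is therefore asymptotically sandwiched between the two corresponding likelihood-ratio regions, apart from ties.

## 5 A warm start gives polynomial time

The exponential time in Theorem 2 is spent waiting for the first correct pattern. A base detector can supply that pattern.

Suppose a fixed region $F_0$ makes the decisions of the first lifetime. That is, for $t\le L$ we set $F_t=F_0$ and $A_t=\mathbf 1\{U_t\le\varepsilon+(1-2\varepsilon)\mathbf 1_{F_0}(X_t)\}$. For $f_0,\gamma>0$ put
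$$S_+=\{f\ge f_0,\ R_0f\ge(2+\gamma)p\},\qquad S_-=\{f\ge f_0,\ R_0f\le(2-\gamma)p\}.$$

**Theorem 8 (Finite-sample propagation).** *Run the contrast dictionary with $L=\lambda m$ and $\varepsilon\in[0,1/2)$, and let $p$ and $f$ be Lipschitz. There is $C$, depending only on $d,\lambda,\theta,f_0$ and the Lipschitz constants, with the following property. Let $T\ge1$, $\beta\in(0,1)$ and*
$$C\Big(s+\sqrt{\log(2mT/\beta)/k}\Big)\le\gamma\le1,\qquad r_0\ge Cs/\gamma .$$
*With probability at least $1-\beta$, the following holds for all paths simultaneously. If a ball of radius $r_0$ starts inside $F_0$ and moves along a path of length $\Lambda$ while staying inside $S_+$, then its final position lies inside $F_t$ whenever*
$$L\Big(1+\frac{C\Lambda}{\gamma s}\Big)<t\le T .$$
*The same holds with $S_-,F_0^c,F_t^c$ in place of $S_+,F_0,F_t$.*

With $k\asymp m^{2/(d+2)}$, the resolution $\gamma$ is $m^{-1/(d+2)}$ up to a logarithmic factor. This is the usual nonparametric rate for Lipschitz densities. Propagation then takes $O(1+\Lambda m^{2/(d+2)})$ lifetimes. The base detector may be wrong everywhere outside the starting balls.

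## 6 Bursts lower the threshold

**Theorem 9 (The adversarial threshold).** *Run the contrast dictionary from any initial bits, and let $0<\pi<1$.*

*(a) Suppose $(1-\varepsilon)R_0<1$. An adversary who knows the reserve and all the randomness receives an i.i.d. stream from $P$. It replaces at most $\pi L$ of every $L$ consecutive points by arbitrary points. Then*
$$\limsup_m\ \sup_{t>2L}\ \mathbb E\,P(F_t)\le\frac{R_0\pi}{1-(1-\varepsilon)R_0}.$$

*(b) Suppose $\varepsilon>0$ and $(1-\pi)(1-\varepsilon)R_0>1$, and let $p_{\rm out}>0$ $P$-almost everywhere. For every $\zeta>0$ there is a partition $\Pi_0,\dots,\Pi_{M-1}$ of $\mathbb R^d$ into sets of equal $Q$-mass with the following property. Let lifetime $n$ begin with $\lfloor\pi L\rfloor$ independent draws from $Q(\cdot\mid\Pi_{n\bmod M})$ and continue with independent draws from $P$. Then*
$$\liminf_m\ \inf_{t>(M+1)L}\ \mathbb E\,P(F_t)\ge1-\zeta .$$

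The stream in (b) never looks at the detector. Averaged over a period, it has the same ID law, outlier law and contamination rate as the stream of Theorem 4. For $1/(1-\varepsilon)<R_0<2$ and small $\pi$, the order of arrival alone moves the FPR from $O(\pi)$ to nearly one. This gives a mechanism by which bursts at low contamination can be the dangerous regime, as Balachandran (2026) observed for a related protocol.

## 7 Limitations and scope

(i) The dimension is fixed and the constants depend on it. The thresholds are dimension-free, but the sample size at which they become visible is not.

(ii) From an arbitrary start, our bound on the recovery time is exponential in $k$. The polynomial bound needs a warm start and Lipschitz densities.

(iii) Our rules have a fixed memory lifetime and a threshold that is fixed or confined to a band. Published detectors add further ingredients. In particular, we do not determine the limit when the threshold is reset freely in each batch to admit a fixed fraction.

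(iv) The limit depends only on $p$ and $f$. Drift that imitates contamination is flagged as contamination, in agreement with the two-world impossibility theorem of Balachandran (2026).

## Appendix A. Proofs for Section 4

### A.1 Local counts

Let $x$ be a Lebesgue point of a sub-probability density $\varphi$. Take $n\le\lambda'm$ i.i.d. points $Y_i$ with this density, where the missing mass corresponds to discarded points. Give them independent uniform marks $U_i$, and put $\xi_i=(Y_i-x)/s$.

Fix $\ell,\tau>0$. For $z\in\mathbb R^d$ and measurable $w:\mathbb R^d\to[0,1]$, let $\mathrm{Bad}(z,w)$ be the event that some ball $B\subset B(z,\ell)$ and some interval $I\subset\{1,\dots,n\}$ satisfy
$$\left|\frac1k\#\{i\in I:\xi_i\in B,\ U_i<w(\xi_i)\}-\frac{\varphi(x)|I|}{\omega m}\int_Bw\right|>\tau .$$
We call $k$ times the second term the *nominal count*.

**Lemma 10.** *There is $c>0$, depending only on $d,\varphi(x),\lambda',\ell,\tau$, with the following property. For any fixed $z_1,\dots,z_J$ at mutual distances above $2\ell+2$, any $w_1,\dots,w_J$, and all large $m$,*
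$$\Pr\Big(\bigcap_{j\le J}\mathrm{Bad}(z_j,w_j)\Big)\le e^{-cJk}.$$

*Proof.* Cover $B(z,\ell)$ by a grid of small cubes inside $B(z,\ell+1)$, and split the indices into a bounded number of short intervals. A *cell* is the product of a cube and one of these intervals. If the partition is fine enough, every $B\times I$ lies between two unions of cells whose nominal counts differ by at most $\tau k/2$. The number $M_0$ of cells depends only on the listed parameters. On $\mathrm{Bad}(z,w)$, some cell therefore deviates from its nominal count by more than $\tau k/(2M_0)$.

Since $x$ is a Lebesgue point, the expected count of each cell is its nominal count plus $o(k)$. For large $m$, the deviation from the mean thus exceeds $\tau'k$, where $\tau'=\tau/(3M_0)$. The mean is at most $C'k$, with $C'$ depending only on the listed parameters.

Choose one cell near each $z_j$, with counts $N_1,\dots,N_J$. These cells are disjoint. Let $p_{ij}$ be the probability that point $i$ is counted in cell $j$. For $|u_j|\le1$,
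$$\mathbb E\,e^{\sum_ju_jN_j}=\prod_i\Big(1+\sum_jp_{ij}(e^{u_j}-1)\Big)\le\exp\sum_j(u_j+u_j^2)\,\mathbb EN_j .$$
Take $u_j=\pm u$ with $u=\min\{1,\tau'/(2C')\}$. By Markov's inequality, all $J$ counts deviate by $\tau'k$ in prescribed directions with probability at most $e^{-Ju\tau'k/2}$. Sum over the $(2M_0)^J$ choices of cells and directions, and use $k\to\infty$. ∎

**Regularity of the three rules.** Apply the lemma to the reserve, with $w\equiv1$, at a Lebesgue point of $p$. Uniformly over $|y-x|\le\ell s$ and bounded $\rho'$, the ball $B(y,\rho's)$ contains $k(p(x)\rho'^d+o_P(1))$ reserve points. Hence $r_k(y)/s$ tends, locally uniformly in probability, to $p(x)^{-1/d}$ if $p(x)>0$ and to $\infty$ if $p(x)=0$. The sub-densities $p(1\pm\eta)/2$ handle the label sums in the same way. For almost every $x$ with $f(x)>0$ we obtain:

| Rule | $\rho_x^d$ | $b_x$ | $v_x(1/2)$ |
|---|---|---|---|
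| Contrast dictionary, $p(x)>0$ | $1/p$ | $-\theta$ | $\theta\,(R_0f/(2p)-1)$ |
| ID bank | $\rho^d$ | $\rho^dp-1$ | $\rho^d(p+\lambda f/2)-1$ |
| Classifier, $p(x)>0$ | $1/p$ | $\eta$ | $\eta$ |

### A.2 A self-reproducing pattern

Let $Kw(y)$ be the average of $w$ over $B(y,\rho)$.

**Lemma 11.** *Let $q:[0,1]\to[0,1]$ be nondecreasing, and set $q=0$ on the negative axis. Let $a_-$ be the least maximizer of $H(a)=\int_0^a(q(u)-u)\,du$ on $[0,1]$. For every $a<a_-$ there are $\delta>0$ and a compactly supported measurable $w:\mathbb R^d\to[0,1]$ with*
$$w\le q(Kw-\delta)\ \text{ everywhere},\qquad Kw(0)>a .$$

*Proof.* By scaling, take $\rho=1$. If $a<0$, take $w=0$. Otherwise fix $a'\in(a,a_-)$, and put $H^*=H(a_-)$ and $\Delta=H^*-\max_{[0,a']}H>0$. For $u,v\in[0,1]$ define
$$\tilde q(v)=q(v-2\delta),\qquad\Psi(v)=\int_0^v\tilde q,\qquad G(u)=\max_{0\le v\le1}\{uv-\Psi(v)\}.$$
Then $G$ is continuous, $G(0)=0$, and
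$$H(v)-2\delta\le\Psi(v)-v^2/2\le H(v).$$
Since $\Psi$ is convex with subgradient $\tilde q(v)$ at $v$,
$$G(\tilde q(v))=v\,\tilde q(v)-\Psi(v). \tag{2}$$
For compactly supported $u:\mathbb R^d\to[0,1]$, set
$$\Phi(u)=\tfrac12\int u\,Ku-\int G(u).$$
We have $\int uKu\le\int u^2$ and $G(u)\ge u^2-\Psi(u)$. Therefore
$$\Phi(u)\le\int H(u(y))\,dy. \tag{3}$$

*A starting function.* Let $\kappa=\tilde q(a_-)$. By (2),
$$\kappa^2/2-G(\kappa)=\Psi(a_-)-a_-^2/2+(\kappa-a_-)^2/2\ge H^*-2\delta .$$
Write $B_\ell=B(0,\ell)$ and $u_0=\kappa\mathbf 1_{B_\ell}$. Since $Ku_0=\kappa$ on $B_{\ell-1}$, we have $\Phi(u_0)\ge(H^*-3\delta)|B_\ell|$ for all large $\ell$.

*Peeling.* Define $u_{n+1}=\min\{u_n,\tilde q(Ku_n)\}$ and $D=u_n-u_{n+1}\ge0$. Where $D>0$ we have $u_{n+1}=\tilde q(Ku_n)$. There, (2) and the definition of $G$ give $G(u_n)-G(u_{n+1})\ge D\,Ku_n$. As $K$ is symmetric and has a nonnegative kernel,
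$$\Phi(u_{n+1})-\Phi(u_n)=-\int D\,Ku_n+\tfrac12\int D\,KD+\int\big(G(u_n)-G(u_{n+1})\big)\ge0 .$$
Let $w$ be the decreasing limit of the $u_n$. At each point, for large $n$,
$$w\le q(Ku_n-2\delta)\le q(Kw-\delta).$$

*The limit is large.* Dominated convergence gives $\Phi(w)\ge\Phi(u_0)$. By (3),
$$\int_{B_\ell}(H^*-H(w))\le3\delta|B_\ell| .$$
So $w\le a'$ on at most a fraction $3\delta/\Delta$ of $B_\ell$. The function $Kw$ has the same integral as $w$ and is supported in $B_{\ell+1}$. Hence
$$\sup Kw\ge a'\Big(1-\frac{3\delta}\Delta\Big)\Big(\frac\ell{\ell+1}\Big)^d .$$
This exceeds $a$ if we take $\delta$ small and then $\ell$ large. Translate $w$ so that $Kw(0)>a$. ∎

The conclusion remains true if $\delta$ is decreased.

### A.3 The one-sided bound

**Proposition 12.** *Let $x$ be regular. Assume one of the following:*

1. *$\inf g>0$;*
2. *$b_x>0$ and $g=1$ on $(0,\infty)$.*

*Let the bits be arbitrary, subject to $A_t=1$ whenever $t>L$ and $U_t<g(V_t(X_t))$. For every $\zeta>0$ there is $C$ such that, uniformly over such bits,*
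$$\sup_{t\ge Le^{Ck}}\Pr\big(V_t(x)<v_x(a_-)-\zeta\big)\to0 .$$

*Proof.* Write $v=v_x$ and $\rho=\rho_x$. Use the coordinate $(y-x)/s$ throughout, so that $x$ is the origin and arrival $i$ is at $\xi_i$.

Apply Lemma 11 to $q_x$, choosing $a$ and $\delta$ with $v(a-\delta/2)\ge v(a_-)-\zeta$. Let $w$ be supported in $B(0,\ell)$. Since $Kw$ is uniformly continuous, there is $h\in(0,1]$ such that $|Kw(y)-Kw(y')|\le\delta/2$ whenever $|y-y'|\le h$.

**Step 1: sites.** Place *sites* $z_j=jhe_1$ for $j=0,\dots,N$, where $e_1$ is a unit vector and $N\ge2$ is chosen in Step 4. Put $w_j=w(\cdot-z_j)$. Arrival $i$ is a *$j$-point* if $U_i<w_j(\xi_i)$.

Apply the definitions of Appendix A.1 to the arrivals of one lifetime, with radius $\ell'=\ell+1+2\rho$ and a small tolerance $\tau\le\rho$.

- Site $j$ is *sound* in that lifetime if neither $\mathrm{Bad}(z_j,w_j)$ nor $\mathrm{Bad}(z_j,1)$ occurs.
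- Site $j$ is *alive* in that lifetime if it is sound and all $j$-points of the lifetime are admitted.

Soundness does not depend on the bits, and it is independent across lifetimes.

Let $\mathcal R$ be the event that the rescaled radius is within $\tau$ of $\rho$, and the bias within $\tau$ of $b_x$, throughout the bounded region used below. By regularity, $\Pr(\mathcal R)\to1$. All implications below are asserted on $\mathcal R$. All other probabilities concern the stream and the marks alone.

**Step 2: spreading.** Suppose site $j$ is sound in two consecutive lifetimes that contain the window of $t$, and that all $j$-points in this window were admitted. Each $j$-point then has weight $\sigma_1$, and every other point has weight at least $\sigma_0$. The window consists of at most two intervals, one in each lifetime. Replacing counts by nominal counts gives $V_t(y)\ge v(Kw_j(y))-O(\tau)$ on $B(z_j,\ell+1)$ for large $m$. The implied constant does not depend on $j$ or $N$. The function $v$ is affine with positive slope, so we can fix $\tau$ small enough that
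$$V_t(y)\ge v\big(Kw_j(y)-\delta/2\big)\qquad\text{for }y\in B(z_j,\ell+1). \tag{4}$$
In case 2 we also take $\tau<b_x/2$.

If arrival $t$ is a $j'$-point with $|j'-j|\le1$, then $\xi_t\in B(z_j,\ell+1)$, and
$$U_t<w_{j'}(\xi_t)\le g\big(v(Kw_{j'}(\xi_t)-\delta)\big)\le g\big(v(Kw_j(\xi_t)-\delta/2)\big)\le g(V_t(\xi_t)).$$
So it is admitted. Induction over the times of a lifetime proves the following.

> **(S)** If site $j$ is alive in lifetime $n$ and sound in lifetime $n+1$, then every site $j'$ with $|j'-j|\le1$ that is sound in lifetime $n+1$ is alive in it.

Group the lifetimes after the first into *epochs* of $N$ lifetimes. An epoch is *clean* if all sites are sound throughout it. By (S), if some site is alive just before a clean epoch, then all sites are alive at its end.

**Step 3: creation.** We exhibit an event, determined by one epoch, on which site $0$ is alive in the epoch's last lifetime whatever happened earlier. Its probability is at least $e^{-C_1k}$, with $C_1$ independent of $N$.

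*Case 1.* Put $\varepsilon_0=\inf g$. Site $0$ is sound in the last lifetime with probability at least $1/2$, and then that lifetime has at most $C_0k$ $0$-points, for a constant $C_0$. Condition on the positions and on which arrivals are $0$-points. These data determine soundness. The marks of the $0$-points are then independent and uniform on $[0,w(\xi_i))$. With conditional probability at least $\varepsilon_0^{C_0k}$ they are all below $\varepsilon_0$, and then all $0$-points are admitted.

*Case 2.* Split the last lifetime into $M$ nearly equal slots, where $|\sigma_0|\lambda f(x)(2\rho)^d/M<b_x/4$. Put $\ell''=\ell+2\rho M$. We require two things.

- The preceding lifetime has no arrival in $B(0,\ell'')$. This has probability $(1-O(k/m))^L\ge e^{-O(k)}$.
- In the last lifetime, site $0$ is sound. Moreover, in every slot and every ball of radius $2\rho$ inside $B(0,\ell'')$, the number of arrivals times $|\sigma_0|$ is at most $b_xk/3$. By Lemma 10 this has probability tending to one.

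The two requirements are independent. We show by induction on $i$ that all arrivals of slot $i$ in $B(0,\ell''-2\rho i)$ are admitted. The voting ball of such an arrival lies in $B(0,\ell''-2\rho(i-1))$. The only window points it contains are admitted points from earlier slots, with weight $\sigma_1\ge0$, and points of the current slot. Its vote is thus at least $b_x-\tau-b_x/3>0$, and it is admitted. All $0$-points lie in $B(0,\ell)$, so site $0$ is alive.

**Step 4: destruction is rarer than creation.** Let $c$ be the constant of Lemma 10 for the soundness events. Neither $c$ nor $C_1$ depends on $N$. Choose $J$ with $cJ>C_1+1$. Then choose $N$ large enough that there are $J$ sites at mutual distances above $2\ell'+2$. Call these the *anchors*.

A run of $J$ consecutive epochs is *fatal* if none of its epochs is clean, or if every anchor is unsound in some lifetime of the run. By Lemma 10, independence of lifetimes and a union bound,
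$$\Pr(\text{a given run is fatal})\le\big(2N(N+1)e^{-ck}\big)^J+(2JN)^Je^{-cJk}=O(e^{-cJk}). \tag{5}$$

Suppose all sites are alive just before a run that is not fatal. Some anchor is sound throughout the run, so by (S) it stays alive. The run also contains a clean epoch, at whose end all sites are alive again. We can restart the argument from there. Hence some site stays alive for as long as no fatal run begins.

**Step 5: conclusion.** Let $t\ge Le^{(C_1+1)k}$ and $E=\lceil ke^{C_1k}\rceil$. For large $m$, at least $2E+1$ epochs precede the epoch containing $t$. Consider the last $2E+1$ of them. The following three events have probability tending to one, uniformly in $t$.

- Among the first $E$ disjoint pairs of these epochs, some pair consists of a creation epoch followed by a clean epoch. The failure probability is at most $(1-e^{-C_1k}/2)^E\le e^{-k/2}$.
- No run beginning in these epochs is fatal. By (5), the failure probability is $O(Ee^{-cJk})=o(1)$.
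- The last of these epochs and the epoch containing $t$ are both clean.

The first event makes all sites alive at some moment. The second keeps some site alive afterwards. The third then makes site $0$ alive in the lifetime of $t$ and in the one before it. Thus (4) applies with $j=0$ and $y=0$, and gives
$$V_t(0)\ge v(a-\delta/2)\ge v(a_-)-\zeta .$$
None of the events used depends on the bits, which proves the uniformity. ∎

### A.4 Proof of Theorem 2

Proposition 12 gives the lower bound. For the upper bound, exchange the two labels by setting
$$A'=1-A,\quad U'=1-U,\quad b'=-b,\quad(\sigma_0',\sigma_1')=(-\sigma_1,-\sigma_0),\quad g'(v)=1-g(-v).$$
Then $V'=-V$, and $U'_t<g'(V'_t(X_t))$ implies $A'_t=1$. The exchanged system has local vote $-v_x(1-a)$ and potential $H_x(1-a)-H_x(1)$. The least maximizer of this potential is $1-a_+$. Proposition 12 gives $-V_t(x)\ge-v_x(a_+)-\zeta$ with probability tending to one. ∎

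### A.5 Proof of Corollary 3

Let $a_0\in\mathbb R$ be the zero of the increasing affine function $v_x$. Up to an additive constant,
$$H_x(a)=\max\Big\{\varepsilon a-\frac{a^2}2,\ \ (1-\varepsilon)a-\frac{a^2}2-(1-2\varepsilon)a_0\Big\}.$$
The first parabola peaks at $\varepsilon$ and the second at $1-\varepsilon$. The second peak exceeds the first by $(1-2\varepsilon)(1/2-a_0)$.

If $v_x(1/2)>0$, the unique maximizer is therefore $1-\varepsilon$, where $v_x>0$. If $v_x(1/2)<0$, it is $\varepsilon$, where $v_x<0$. For $\varepsilon>0$, apply Theorem 2. For $\varepsilon=0$, apply case 2 of Proposition 12, directly if $b_x>0$ and to the exchanged system if $b_x<0$. ∎

### A.6 Proofs of Theorem 4 and Corollaries 5 and 6

By Fubini's theorem and dominated convergence, it suffices to show that the decision at $x$ converges in probability to the stated one, for $\mu$-almost every $x$ outside the tie set. Corollary 3 and the table in Appendix A.1 give this at all regular points.

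This proves Corollary 5. For the classifier, $b_x=v_x(1/2)=\eta(x)$, so $\varepsilon=0$ is allowed. Points with $\eta=0$ do not affect the risk. This proves Corollary 6.

For the dictionary, it remains to treat Lebesgue points with $p(x)=0<f(x)$. Choose $\rho$ with $\lambda f(x)\rho^d>2\theta$. Compute a second vote from the same bits, using the radius $\min\{r_k(y),\rho s\}$. This vote is no larger than the true one, so the bits satisfy the hypothesis of Proposition 12 for it. The point $x$ is regular for this vote, with $v_x(1/2)>0$. By Proposition 12 and the computation in Appendix A.5, $x$ is flagged with probability tending to one.

When $\varepsilon=0$, Corollary 3 still applies almost everywhere on $\{0<R_0f<2p\}$, because $b_x$ and $v_x(1/2)$ are both negative there. This gives the one-sided conclusion.

Item 1 is the case $f=p$. In item 2, $P$ and $Q$ are bounded by multiples of $\mu$, so the FPR and the power converge. Also
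$$F^*=\{\pi p_{\rm out}>(2/R_0-1+\pi)\,p\},$$
which is most powerful at its level by the Neyman–Pearson lemma. Integrating this defining inequality over $F^*$ gives $P(F^*)\le\pi/(2/R_0-1)$. Integrating $p<R_0f/2$ over $F^*$ gives the other bound. ∎

## Appendix B. Proof of Theorem 8

We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1) in the following form. Take $n$ i.i.d. points and a class of sets of VC dimension $D$. With probability at least $1-\beta'$, every set with expected count $M$ has count within $C_0(\sqrt{M\Gamma}+\Gamma)$ of $M$. Here $\Gamma=D\log(2n+1)+\log(8/\beta')$ and $C_0$ is absolute.

**Counts.** Apply the inequality to the reserve, with the class of balls. Apply it also to each window up to time $T$, with the sets
$$\{(x,u):x\in B',\ u\le a\mathbf 1_B(x)+(1-a)\mathbf 1_{B^c}(x)\}, \tag{6}$$
where $B,B'$ are balls and $a\in\{\varepsilon,1-\varepsilon\}$. These are Boolean combinations of two balls and two fixed sets, so their VC dimension is bounded in terms of $d$.

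Put $\Delta=s+\sqrt{\log(2mT/\beta)/k}$. Lipschitz densities are bounded. By a union bound, with probability at least $1-\beta$, all these counts in balls $B'$ of radius $O(s)$ are within $O(k\Delta)$ of the means computed with the density frozen at the centre of $B'$. We work on this event. Implied constants depend only on the parameters listed in the theorem, and not on $C$.

**Geometry.** Put $h=\gamma s/C$. Let $|y-z|\le r_0+h$ and $r'\asymp s$. We claim that $B(z,r_0)$ covers at least a fraction
$$\tfrac12-O(h/s+s/r_0)=\tfrac12-O(\gamma/C) \tag{7}$$
of $B(y,r')$.

If $|y-z|\le r_0/2$, it covers the whole ball for large $C$. Otherwise let $e$ be the unit vector from $y$ towards $z$. For $|u|\le r'$,
$$|y+u-z|\le r_0+h-\langle u,e\rangle+r'^2/r_0 .$$
So $B(z,r_0)$ contains half of $B(y,r')$, except for a slab of width $h+r'^2/r_0$. This proves (7).

**One step.** Suppose $B=B(z,r_0)$ was flagged at every time in the window of $t$. Let $y\in S_+$ with $|y-z|\le r_0+h$. Define $\rho$ by $R_0f(y)\rho^d=2+\gamma/2$. It is bounded above and below by constants.

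We have $p(y)\rho^d\le1-\gamma/6$. For large $C$, the ball $B'=B(y,\rho s)$ thus contains fewer than $k$ reserve points, so $r_k(y)>\rho s$. Every window arrival in the set (6) with $a=1-\varepsilon$ was admitted. By (7), their number is at least
$$\theta k(2+\gamma/2)\big(\tfrac12-O(\gamma/C)\big)-O(k\Delta)\ge\theta k$$
for large $C$. Hence $y\in F_t$.

Suppose instead that $B$ was unflagged throughout the window, and let $y\in S_-$ with $|y-z|\le r_0+h$. Define $\rho$ by $R_0f(y)\rho^d=2-\gamma/2$. Now $p(y)\rho^d\ge1+\gamma/4$, so $r_k(y)\le\rho s$. Every admitted window arrival in $B'$ lies in the set (6) with $a=\varepsilon$. Their number is at most
$$\theta k(2-\gamma/2)\big(\tfrac12+O(\gamma/C)\big)+O(k\Delta)<\theta k .$$
Hence $y\notin F_t$.

**Iteration.** Choose centres $z_0,\dots,z_n$ along the path, with $n=\lceil\Lambda/h\rceil$ and consecutive distances at most $h$. The ball at $z_0$ is correctly decided throughout the first lifetime. By the one-step statement and induction on $t$, it stays so up to time $T$. By induction on $j$, the ball at $z_j$ is correctly decided at all times $jL<t\le T$. Take $j=n$. ∎

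## Appendix C. Proof of Theorem 9

**(a)** Let $Z_i$ be the stream before replacement. Fix $\delta>0$ with $\theta-(1-\varepsilon)\lambda-\delta>0$. By Lusin's theorem there is a compact set $S$ of Lebesgue points of $p$, with $P(S)\ge1-\delta$, on which $p$ is positive and continuous. Let $S_t$ consist of the points $y\in S$ for which
$$r_k(y)\le(1+\delta)s\,p(y)^{-1/d}$$
and
$$\#\{i\text{ in the window of }t:\ |Z_i-y|\le r_k(y),\ U_i\le1-\varepsilon\}\le((1-\varepsilon)\lambda+\delta)k .$$
By Appendix A.1 and dominated convergence, $\mathbb E\,P(S\setminus S_t)\to0$ uniformly in $t$.

Fix any $z\in\mathbb R^d$. The points $y\in S_t$ with $|y-z|\le r_k(y)$ lie within $O(s)$ of one another. By uniform continuity, $p=(1+o(1))p_*$ on this set for some value $p_*$, uniformly in $z$. The set therefore lies in a ball about $z$ of radius $(1+\delta+o(1))sp_*^{-1/d}$, and
$$P\{y\in S_t:|y-z|\le r_k(y)\}\le\big((1+\delta)^d+o(1)\big)k/m. \tag{8}$$

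For $t>2L$, every admitted point in the window has $U_i\le1-\varepsilon$. A flagged $y\in S_t$ must therefore have at least $(\theta-(1-\varepsilon)\lambda-\delta)k$ adversarial points in its voting ball. Summing (8) over the at most $\pi L$ adversarial points gives
$$P(F_t\cap S_t)\le\frac{\pi\lambda(1+\delta)^d+o(1)}{\theta-(1-\varepsilon)\lambda-\delta}.$$
Let $m\to\infty$ and then $\delta\to0$.

**(b)** Choose $M$ so that the set
$$\{x:\ \varepsilon\pi R_0M\,p_{\rm out}(x)>p(x)>0\}$$
has $P$-mass at least $1-\zeta$. Cut $\mathbb R^d$ into $M$ slabs of equal $Q$-mass along the first coordinate. Let $x$ belong to the set above, be a Lebesgue point of $p$ and $p_{\rm out}$, and lie in the interior of its slab. It suffices to show that $\Pr(x\in F_t)\to1$ uniformly in $t>(M+1)L$.

Put $\rho=p(x)^{-1/d}$. Choose $\tau>0$ with $(1-\pi-\tau)(1-\varepsilon)R_0>1$. Among the $M$ lifetimes preceding that of $t$, let $n\ge2$ be the one whose burst falls in the slab of $x$. Split lifetimes $n+1,\dots,n+M$ into $M'=M\lceil2/\tau\rceil$ slots of at most $\tau L$ arrivals each. Put $\ell=2\rho(M'+1)$.

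We apply Lemma 10 on $B(x,(\ell+2\rho)s)$ to three samples: the reserve, the burst of lifetime $n$, and the ID arrivals of lifetimes $n,\dots,n+M$. With probability tending to one, all counts below are within an arbitrarily small multiple of $k$ of their nominal values, and all the voting radii involved are arbitrarily close to $\rho s$ in ratio. Call an arrival *eligible* if it is ID and has $U_i\le1-\varepsilon$.

*The burst poisons a neighbourhood.* Burst points with $U_i<\varepsilon$ are admitted whatever the vote. For $y\in B(x,\ell s)$, their nominal number in $B(y,\rho s)$ is
$$\theta k\cdot\varepsilon\pi R_0M\,p_{\rm out}(x)/p(x)>\theta k .$$
They stay in the window for the rest of lifetime $n$. So all eligible arrivals of that lifetime in $B(x,\ell s)$ are admitted.

*The poison outlasts the period.* We show by induction on $j$ that $B(x,(\ell-2\rho j)s)$ is flagged throughout slot $j$, so that the eligible arrivals there are admitted.

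Consider a time in slot $j$ and a point $y$ of this ball. The window begins no earlier than lifetime $n$. It contains at least $(1-\pi-\tau)L$ ID arrivals that precede slot $j$, and these are consecutive in the list of ID arrivals. The voting ball of $y$ lies in $B(x,(\ell-2\rho(j-1))s)$. By the previous paragraph and the induction hypothesis, the eligible arrivals among them that fall in the voting ball were all admitted. Their nominal number is, up to an arbitrarily small multiple of $k$, at least
$$(1-\pi-\tau)(1-\varepsilon)\lambda k>\theta k .$$
So $y$ is flagged. Since $t$ lies in one of the $M'$ slots, $x\in F_t$. ∎
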